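# A Short Proof of the EPTAS for Cardinality Constrained Multiple Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [APPROX 2024], Doron-Arad, Kulik and Shachnai gave a randomized efficient polynomial time approximation scheme (EPTAS) for Uniform Cardinality Constrained Multiple Knapsack. Their proof combines iterative randomized rounding of a configuration LP, concentration bounds for self-bounding functions, an approximate description of the configuration polytope, and a separate algorithm for few bins. Is all of this needed?

We show that it is not. We give a *deterministic* EPTAS that treats every number of bins in the same way. It enumerates a bounded list of templates and solves one explicit linear program for each. The analysis consists of two elementary lemmas. Together with a variance computation, the same lemmas also recover the guarantee for iterative randomized rounding itself.

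## 1 Introduction

We study Uniform Cardinality Constrained Multiple Knapsack (CMK), a member of the family of separable assignment problems. There are $m$ bins of unit capacity, each of which may hold at most $k$ items. Items have weights and values, and we wish to pack as much value as possible.

Doron-Arad, Kulik and Shachnai [5] proved that CMK admits a randomized EPTAS. When $m$ is doubly exponential in $1/\varepsilon$, their algorithm alternates between solving a configuration LP and sampling bins from its solution. Most of their proof goes into showing that the LP keeps its value per bin throughout this process. Smaller values of $m$ require a second algorithm. This suggests the following question.

> Does one elementary argument give an EPTAS for CMK, whatever the number of bins?

We give such an argument.

### 1.1 Related Work

Without the cardinality constraint, Kellerer [10] obtained a PTAS for identical bins. For arbitrary capacities, Chekuri and Khanna [3] obtained a PTAS and Jansen [9] an EPTAS. Unless P = NP, there is no FPTAS even for two bins [3]. For CMK, the method of Fleischer et al. [8] gives the ratio $1-1/e$, and we know of no EPTAS other than that of [5].

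The closest precursor of our scheme is the algorithm for few bins in [5, Section 6.1]. It guesses how many items of each high value class enter each bin, and assigns the low value items by an LP. Its running time is exponential in $m$. This division between guessing and linear programming is standard for multiple knapsack; see [4] for a recent account.

Our other tools are also known. We use value classes and the removal of surplus bins as in [3], linear grouping [7], and the vertex counting argument of Lenstra, Shmoys and Tardos [12]. Linear grouping is combined with value classes in, for example, [6].

### 1.2 Our Results

Our main result is a deterministic form of the main theorem of [5] (Theorem 1.2 there). We write $|\mathcal I|$ for the encoding size of an instance.

**Theorem 1.1.** *There is a deterministic EPTAS for CMK. Given an instance $\mathcal I$ and $\varepsilon\in(0,0.1)$, it returns a $(1-\varepsilon)$-approximate solution in time $2^{2^{O(\varepsilon^{-2}\log(1/\varepsilon))}}\cdot|\mathcal I|^{O(1)}$.*

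The only external fact in the proof is that an optimal vertex of an explicit linear program can be found in polynomial time [13].

The EPTAS of [5] is derived from a guarantee for iterative randomized rounding [5, Theorem 1.1]. Our EPTAS does not need this guarantee. Since it is of independent interest, we prove it as well.

**Theorem 1.2.** *Let $\eta\in(0,0.1)$ and $m\ge\exp(\eta^{-4})$. Iterative randomized rounding with parameter $\eta$ (Algorithm 2) runs in time $(|\mathcal I|/\eta)^{O(1)}$ and returns a solution of expected value at least $(1-14\sqrt\eta)\,\mathrm{OPT}$.*

*In particular, if $\varepsilon\in(0,0.1)$ and $m>\exp(\exp(\varepsilon^{-30}))$, then $\eta=(\varepsilon/28)^2$ yields a $(1-\varepsilon)$-approximate solution with probability at least $1/2$, in time $(|\mathcal I|/\varepsilon)^{O(1)}$.*

The corresponding estimate in [5, Lemma 3.7] is $(1-300\sqrt\eta)\,\mathrm{OPT}$, for $m>\exp(\exp(\eta^{-30}))$.

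### 1.3 Technical Overview

**The Algorithm.** Scale the values so that $\mathrm{OPT}$ is about $m$, and fix a small $\delta$. Items worth more than $1/\delta$ are so few that each can have its own bin. Items worth at most $\delta$ can be assigned by an LP, since rounding loses only two of them per bin. The useful remaining items fall into a bounded number of groups, and we treat the items of a group as equally heavy. This leaves a bounded number of bin types. We guess approximately how many bins have each type, fill the bins, and keep the best $m$.

**High Level Analysis.** We round twice, each time in steps of the form $\lceil cm\rceil$ for a small constant $c$. Rounding an integer in such steps changes it by at most $\lceil cm\rceil-1<cm$. Thus every error is proportional to $m$, with no additive constant, and small $m$ needs no separate treatment.

**Technical Contribution.** For many bins, the analysis in [5] classifies items by size, so it must control the weight and the number of small items simultaneously. We classify by value for every $m$. The cardinality constraint then costs only one more LP row per bin. No configuration LP, sampling or concentration bound enters the proof of Theorem 1.1.

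For Theorem 1.2 we keep two ideas of [5], which build on [1, 11]. These are to reweight the surviving items, and to certify packability by a few linear inequalities. Our structure lemma supplies the inequalities directly. Setting aside a bounded number of greedily chosen bins then makes Chebyshev's inequality sufficient.

### 1.4 Organization

Section 2 fixes notation. Section 3 presents the algorithm and derives Theorem 1.1 from two lemmas, which are proved in Section 4. Section 5 proves Theorem 1.2 and is not needed for the EPTAS.

## 2 Preliminaries

An instance $\mathcal I=(I,w,v,m,k)$ has $n=|I|$ items, with rational weights $w(i)\in[0,1]$ and rational values $v(i)\ge0$. The numbers $m$ and $k$ are positive integers. We identify functions on $I$ with vectors. We write $u(A)=\sum_{i\in A}u_i$, and $\mathbf 1_A$ for the indicator vector of $A$.

A *configuration* is a set $C\subseteq I$ with $|C|\le k$ and $w(C)\le1$. Singletons are configurations, and so are subsets of configurations. A *packing* is a collection of disjoint configurations, called its *bins*, and its value is the value of their union. A *solution* is a packing with at most $m$ bins, and $\mathrm{OPT}$ is the largest value of a solution. Allowing bins to overlap, as in [5], changes nothing, since repeated items can be deleted. We assume $m\le n$ and $\mathrm{OPT}>0$, as the problem is otherwise trivial.

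An *EPTAS* finds a solution of value at least $(1-\varepsilon)\,\mathrm{OPT}$ in time $f(1/\varepsilon)\cdot|\mathcal I|^{O(1)}$, for some function $f$.

## 3 The Algorithm

Fix an integer $r\ge10$, and let
$$\delta=1/r,\qquad K=(r^9+1)^{r^2}.$$
An item $i$ is *cheap* if $v(i)\le\delta$, *medium* if $\delta<v(i)\le r$, and *expensive* if $v(i)>r$. Let $H$ be the set of expensive items.

**Groups.** Partition the medium items into *classes* according to $\lceil r^2v(i)\rceil$. There are at most $r^3$ classes, and values within a class differ by at most $\delta^2$.

Sort each class by non-decreasing weight and take its first $rm$ items, or all of them if there are fewer. Cut these into consecutive *groups* of
$$g=\lceil m/r^5\rceil$$
items, where the last group may be smaller. Each class yields at most $r^6$ groups, so there are at most $r^9$ groups in all. Let $\hat w_G$ be the largest weight in the group $G$.

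**Types.** A *type* is a vector $p$ of non-negative integers, indexed by the groups, such that
$$|p|:=\sum_G p_G\le\min\{k,r^2\}\qquad\text{and}\qquad \hat w(p):=\sum_G p_G\,\hat w_G\le1 .$$
A type is a multiset of at most $r^2$ groups, so there are at most $K$ types.

A set *has type $p$* if it consists of exactly $p_G$ items from each group $G$, together with at most $k-|p|$ cheap items of total weight at most $1-\hat w(p)$. Such a set is a configuration.

**Templates.** A *template* is a vector $N$ of non-negative integers indexed by the types. It describes $\|N\|=\sum_pN_p$ empty bins, of which $N_p$ are labeled $p$. A bin labeled $p$ has $p_G$ *slots* for items of the group $G$. We write $p(b)$ for the label of bin $b$.

A vector $y\in[0,1]^I$, supported on the cheap items and the groups, *fits* $N$ if the following hold.

* **(F1)** $y(G)\le\sum_pN_p\,p_G$ for every group $G$.
* **(F2)** There are numbers $z_{ib}\ge0$, for cheap items $i$ and bins $b$, such that $\sum_bz_{ib}=y_i$ for every cheap $i$, and
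$$\sum_i z_{ib}\le k-|p(b)|,\qquad \sum_i w(i)\,z_{ib}\le1-\hat w(p(b))\qquad\text{for every bin } b.\tag{1}$$

The algorithm uses a procedure $\mathrm{Fill}$, given by Lemma 3.2 below.

> **Algorithm 1: Template Enumeration**
>
> 1. For each $U=2^j\max_iv(i)$, where $j=0,1,\dots,\lceil\log_2n\rceil$:
>    1. Multiply the original values by $m/U$. Compute $H$, the groups and the types.
>    2. For each template $N$ with $\|N\|\le(1+2\delta)m$ whose entries are multiples of $h=\lceil\delta m/K\rceil$:
>       * Compute $\mathrm{Fill}(N,I)$ and add a bin $\{i\}$ for every $i\in H$.
>       * Record the $m$ most valuable bins, or all bins if there are fewer.
> 2. Return the recorded solution of largest original value.

**Main Lemmas.** The first lemma says that little is lost by using only bins that have a type. The second says that a template can be filled almost as well as it can be filled fractionally.

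**Lemma 3.1.** *Suppose $\mathrm{OPT}\le m$. Then $|H|\le\delta m$, and there are at most $(1+\delta)m$ disjoint sets, each having a type, whose union $S$ satisfies*
$$v(S)+v(H)\ge\mathrm{OPT}-2\delta m.$$

**Lemma 3.2.** *There is a deterministic procedure $\mathrm{Fill}(N,T)$ that, given a template $N$ and $T\subseteq I$, returns a packing of a subset of $T\setminus H$ into $\|N\|$ bins, in time polynomial in $|\mathcal I|$ and $\|N\|$. The value of this packing is at least $v\cdot y-2\delta\|N\|$ for every $y$ that fits $N$ and is supported on $T$.*

**Proof of Theorem 1.1.** Run Algorithm 1 with $r=\lceil13/\varepsilon\rceil$. Everything it records is a solution. Every enumerated template satisfies $N_p/h\le2rK$ for all $p$. So there are at most $(2rK+1)^K$ templates for each $U$, each with at most $2n$ bins. This gives the stated running time.

Since $\max_iv(i)\le\mathrm{OPT}\le n\max_iv(i)$, some choice of $U$ gives $m/2\le\mathrm{OPT}\le m$ after scaling. Fix this choice, and let $M_p$ be the number of sets of type $p$ in Lemma 3.1. Round each $M_p$ up to the nearest multiple $N_p$ of $h$. Then
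$$\|N\|\le(1+\delta)m+K(h-1)\le(1+2\delta)m,$$
so the algorithm examines $N$.

The vector $\mathbf 1_S$ fits $N$, because each of the sets can be given its own bin, labeled with its type. Also $2\delta\|N\|\le3\delta m$. By the two lemmas, $\mathrm{Fill}(N,I)$ and the singletons from $H$ form a packing with at most $(1+3\delta)m$ bins and value at least
$$v(S)+v(H)-3\delta m\ \ge\ \mathrm{OPT}-5\delta m\ \ge\ (1-10\delta)\,\mathrm{OPT}.$$
The best $m$ bins retain at least a $1/(1+3\delta)$ fraction of this value. They are therefore worth at least $(1-13\delta)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}$. ∎

## 4 The Analysis

### 4.1 The proof of Lemma 3.1

Any $\min\{|H|,m\}$ expensive items, one per bin, form a solution. Hence $r\min\{|H|,m\}\le\mathrm{OPT}\le m$, which gives $|H|\le\delta m$.

Take an optimal solution and delete its expensive items. What remains has value at least $\mathrm{OPT}-v(H)$. It contains at most $rm$ medium items, since each is worth more than $\delta$. We modify it in two steps.

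*Shifting.* Consider a class, with items $a_1,a_2,\dots$ in sorted order. Let $o_1,\dots,o_s$ be those of its items that occur in the solution, in the same order. Then $s\le rm$ and $w(a_j)\le w(o_j)$ for all $j\le s$. Simultaneously delete every $o_j$ with $j<g$, and replace every $o_j$ with $j\ge g$ by $a_{j-g+1}$.

The new items are distinct. The item $a_{j-g+1}$ lies in some group $G$, which ends at or before $a_j$ because it consists of at most $g$ consecutive items. Hence
$$\hat w_G\le w(a_j)\le w(o_j).$$
Do this for every class. Each bin still has at most $k$ items. Its weight is at most $1$ even when every medium item is charged the weight $\hat w_G$ of its group.

The deletions lose value at most $r^3\cdot(g-1)\cdot r\le\delta m$. The replacements lose at most $rm\cdot\delta^2=\delta m$.

*Splitting.* While some bin holds more than $r^2$ medium items, move exactly $r^2$ of them to a new bin. No item moves twice, so this opens at most $rm/r^2=\delta m$ bins. Every bin is now a subset of a shifted bin and holds at most $r^2$ medium items. Therefore every bin has a type. ∎

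### 4.2 The proof of Lemma 3.2

Let $y$ fit $N$ and be supported on $T$. The procedure will not depend on $y$.

For each group $G$, place the items of $G\cap T$ in the slots for $G$, most valuable first, until the items or the slots run out. By (F1) and $y\le\mathbf 1_T$, the placed items are worth at least $\sum_{i\in G}v(i)y_i$.

Let $J$ be the set of cheap items in $T$, and number the bins $1,\dots,\|N\|$. Compute an optimal vertex of the following linear program, in which $z_{i0}$ stands for rejecting item $i$:
$$\max\ \sum_{i\in J}\sum_{b\ge1}v(i)\,z_{ib}\qquad\text{subject to}\quad(1),\qquad\sum_{b\ge0}z_{ib}=1\ \ (i\in J),\qquad z\ge0 .$$
The program is bounded, and it is feasible because all items may be rejected. By (F2), its optimum is at least $\sum_{i\in J}v(i)y_i$.

Apart from non-negativity there are $|J|+2\|N\|$ constraints, so the vertex has at most that many positive coordinates. Every item of $J$ accounts for at least one of them. Hence at most $2\|N\|$ items account for more than one. Discard these items, losing at most $2\delta\|N\|$.

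Each remaining item $i\in J$ has $z_{ib}=1$ for a single $b$, and we put it in bin $b$ if $b\ge1$. The slots of bin $b$ hold at most $|p(b)|$ items, of total weight at most $\hat w(p(b))$. So by (1), every bin is a configuration. The total value is at least $v\cdot y-2\delta\|N\|$. ∎

This completes the proof of the EPTAS.

## 5 Iterative Randomized Rounding

For $T\subseteq I$ and a positive integer $\ell\le m$, the *configuration LP* has a variable $x_C\ge0$ for each configuration $C\subseteq T$, including the empty one:
$$\mathrm{LP}(T,\ell)=\max\Big\{\sum_Cx_C\,v(C)\ :\ \sum_Cx_C=\ell,\quad\sum_{C\ni i}x_C\le1\ \text{ for all } i\Big\}.$$
A $(1-\eta)$-approximate solution can be computed in time $(|\mathcal I|/\eta)^{O(1)}$. Indeed, this LP has an FPTAS whenever the single bin problem has one [8], and knapsack with a cardinality constraint has an FPTAS [2]. We use this fact only to bound the running time of the next algorithm.

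> **Algorithm 2: Iterative Randomized Rounding [5]**
>
> 1. Set $T_0=I$ and $\ell_0=m$.
> 2. For $j=0,1,\dots$, while $\ell_j>0$:
>    1. Compute a $(1-\eta)$-approximate solution $x$ of $\mathrm{LP}(T_j,\ell_j)$.
>    2. Draw $q_j=\min\{\lfloor\eta m\rfloor,\ell_j\}$ independent configurations, each equal to $C$ with probability $x_C/\ell_j$.
>    3. Remove their items from $T_j$ to obtain $T_{j+1}$, and set $\ell_{j+1}=\ell_j-q_j$.
> 3. Return the drawn configurations, with repeated items deleted.

When $\eta m$ and $1/\eta$ are integers, as assumed in [5], this is the algorithm of that paper.

The numbers $q_j$, $\ell_j$ and $\alpha_j=\ell_j/m$ are not random. Following [5], the *tolerance* $\mathrm{tol}(u)$ of a vector $u\in\mathbb R^I_{\ge0}$ is the maximum of $u(C)$ over all configurations $C$.

### 5.1 A Variance Bound

**Lemma 5.1.** *For each $j$ with $\ell_j>0$ there is a random vector $\gamma^j\in[0,1]^I$, supported on $T_j$ and determined before iteration $j$, such that for all $i\in I$ and $u\in\mathbb R^I_{\ge0}$,*
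$$\mathbb E[\gamma^j_i]=\alpha_j\qquad\text{and}\qquad\mathrm{Var}(u\cdot\gamma^j)\le(1-\alpha_j)\,\mathrm{tol}(u)\,u(I).$$

*Proof.* We use the reweighting of [5], starting from $\gamma^0=\mathbf 1_I$. Suppose $\gamma^j$ is defined and $\ell_{j+1}>0$. Write $q=q_j$, $\ell=\ell_j$ and $\rho=1-q/\ell=\alpha_{j+1}/\alpha_j$. Condition on everything that precedes the draws of iteration $j$.

Let $R$ be a single draw. Put $\pi_i=\Pr(i\in R)\le1/\ell$ and $\pi_{ii'}=\Pr(i,i'\in R)$. Let $A_i$ be the indicator that none of the $q$ draws contains $i$. Then $\mathbb E[A_i]=(1-\pi_i)^q\ge\rho>0$. Define
$$\gamma_i^{j+1}=\gamma_i^j\cdot\frac{\rho\,A_i}{\mathbb E[A_i]}.$$
This vector lies in $[0,1]^I$, is supported on $T_{j+1}$, and has conditional mean $\rho\gamma^j$.

The function $s\mapsto s^q$ is increasing and $q$-Lipschitz on $[0,1]$. So for all $i,i'$, including $i=i'$,
$$\mathrm{Cov}(A_i,A_{i'})=(1-\pi_i-\pi_{i'}+\pi_{ii'})^q-(1-\pi_i-\pi_{i'}+\pi_i\pi_{i'})^q\le q\,\pi_{ii'} .$$
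Write $u\cdot\gamma^{j+1}=\sum_ic_iA_i$, where $0\le c_i\le u_i\gamma_i^j\le u_i$. Its conditional variance is at most
$$q\sum_{i,i'}c_ic_{i'}\pi_{ii'}=q\,\mathbb E[c(R)^2]\le q\,\mathrm{tol}(u)\,\mathbb E[c(R)]\le\frac q\ell\,\mathrm{tol}(u)\,(u\cdot\gamma^j).$$

Now remove the conditioning. We get $\mathbb E[\gamma_i^{j+1}]=\rho\alpha_j=\alpha_{j+1}$. Since $\mathbb E[u\cdot\gamma^j]=u(I)\,\ell/m$, the law of total variance gives
$$\mathrm{Var}(u\cdot\gamma^{j+1})\le\rho^2\,\mathrm{Var}(u\cdot\gamma^j)+\frac qm\,\mathrm{tol}(u)\,u(I)\le(1-\alpha_{j+1})\,\mathrm{tol}(u)\,u(I).\qquad∎$$

### 5.2 The Value of the Remaining Items

**Lemma 5.2.** *Let $r,\delta,K$ be as in Section 3, and suppose $m\ge10K^2r^4$. Then, whenever $\ell_j>0$,*
$$\mathbb E[\mathrm{LP}(T_j,\ell_j)]\ge(\alpha_j-11\delta)\,\mathrm{OPT}.$$

*Proof.* Scale the values so that $\mathrm{OPT}=m$. Write $\alpha=\alpha_j$, $\beta=\alpha+\delta$ and $\gamma=\gamma^j$. We may assume $\alpha\ge11\delta$.

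Take the sets given by Lemma 3.1, with union $S$. Let $M_p$ be the number of sets of type $p$, and let $S_p$ be the set of cheap items in them. The *tests* are the following vectors:

* $\mathbf 1_{S\cap G}$, for each group $G$;
* $\mathbf 1_{S_p}$, for each type $p$;
* the vector equal to $w$ on $S_p$ and zero elsewhere, for each type $p$.

There are at most $3K$ tests, and all are supported on $S$.

*Step 1: reducing the tolerance.* Let $t=3Kr^3$. For each test $u$, choose $t$ configurations in turn, each maximizing $u(C)$ among the configurations disjoint from those already chosen for $u$. A configuration $C$ that avoids all $t$ of them was available at every step, so $u(C)\le u(I)/t$.

Let $X$ be the union of $H$ and all the chosen configurations. This set is not random, and it can be packed into at most $\delta m+9K^2r^3$ bins. Let $u'$ be the test $u$ with its entries in $X$ set to zero. Then $\mathrm{tol}(u')\le u(I)/t$.

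By Lemma 5.1, $u'\cdot\gamma$ has mean at most $\alpha\,u(I)$ and variance at most $u(I)^2/t$. By Chebyshev's inequality, it exceeds $\beta\,u(I)$ with probability at most $r^2/t$. (If $u=0$, it never does.) Hence the event
$$\Gamma=\{u'\cdot\gamma\le\beta\,u(I)\ \text{ for every test }u\}$$
has probability at least $1-3Kr^2/t=1-\delta$.

*Step 2: packing.* Suppose $\Gamma$ occurs. Let $y$ equal $\gamma$ on $S\setminus X$ and zero elsewhere. Then $u\cdot y=u'\cdot\gamma\le\beta\,u(I)$ for every test $u$. We claim that $y$ fits the template $N_p=\lceil\beta M_p\rceil$.

Condition (F1) holds because
$$y(G)\le\beta|S\cap G|=\beta\sum_pM_p\,p_G\le\sum_pN_p\,p_G .$$
For (F2), put $z_{ib}=y_i/N_p$ when $i\in S_p$ and $p(b)=p$, and $z_{ib}=0$ otherwise. A bin $b$ labeled $p$ then satisfies
$$\sum_iz_{ib}\le\frac{\beta|S_p|}{N_p}\le\frac{|S_p|}{M_p}\le k-|p|,\qquad\sum_iw(i)z_{ib}\le\frac{\beta\,w(S_p)}{N_p}\le\frac{w(S_p)}{M_p}\le1-\hat w(p).$$

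Combine $\mathrm{Fill}(N,T_j\setminus X)$ with a packing of $X\cap T_j$. Since $10K^2r^3\le\delta m$, the number of bins is at most
$$\beta(1+\delta)m+K+\delta m+9K^2r^3\le(\alpha+5\delta)m .$$
In particular $2\delta\|N\|\le3\delta m$. Let $Z=\sum_{i\in S\cup H}v(i)\gamma_i$. By Lemma 3.2, and because $H\subseteq X$ and $\gamma\le\mathbf 1_{T_j}$, the packing has value at least
$$v\cdot y+v(X\cap T_j)-3\delta m\ \ge\ Z-3\delta m .$$
Give each non-empty bin the coefficient $\alpha/(\alpha+5\delta)$, and put the remaining mass on the empty configuration. This is a feasible solution of $\mathrm{LP}(T_j,\ell_j)$.

*Step 3: averaging.* We have $0\le Z\le v(S\cup H)$ and $\mathbb E[Z]=\alpha\,v(S\cup H)$. Lemma 3.1 gives $v(S\cup H)\ge(1-2\delta)m$. Thus
$$\mathbb E[Z\,\mathbf 1_\Gamma]\ge(\alpha-\delta)\,v(S\cup H)\ge(\alpha-3\delta)m.$$
As the LP value is always non-negative, it follows that
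$$\mathbb E[\mathrm{LP}(T_j,\ell_j)]\ge\frac{\alpha}{\alpha+5\delta}\,(\alpha-6\delta)\,m\ge(\alpha-11\delta)\,m.\qquad∎$$

### 5.3 The proof of Theorem 1.2

Since $\eta m\ge1$, there are at most $m\le n$ iterations, and the running time follows.

For the value, we may assume $14\sqrt\eta<1$. Take $r=\lceil1/\eta\rceil\ge11$. Then $\delta\le\eta$, and Lemma 5.2 applies because
$$\ln(10K^2r^4)\le19r^2\ln r\le(r-1)^4\le\eta^{-4}.$$

Consider an iteration with $\alpha_j\ge\sqrt\eta$. Condition on everything that precedes its draws, and define $q$, $\ell$ and $\pi_i$ as in Lemma 5.1. Item $i$ lies in exactly one of the draws with probability
$$q\pi_i(1-\pi_i)^{q-1}\ge q\pi_i(1-q/\ell)\ge q\pi_i(1-\sqrt\eta).$$
Moreover, $\sum_i\pi_iv(i)\ge(1-\eta)\,\mathrm{LP}(T_j,\ell)/\ell$. Removing the conditioning and using Lemma 5.2, the expected value gained in this iteration is at least
$$\frac{q_j}{m}\,(1-\sqrt\eta)(1-\eta)\Big(1-\frac{11\eta}{\alpha_j}\Big)\mathrm{OPT}\ \ge\ \frac{q_j}{m}\,(1-13\sqrt\eta)\,\mathrm{OPT}.$$

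Over the iterations with $\alpha_j\ge\sqrt\eta$, the numbers $q_j$ sum to at least $(1-\sqrt\eta)m$. Different iterations pack different items. So the value $V$ of the output satisfies $\mathbb E[V]\ge(1-14\sqrt\eta)\,\mathrm{OPT}$.

Finally, let $\eta=(\varepsilon/28)^2$ with $\varepsilon<0.1$. Then $\eta^{-4}\le\varepsilon^{-24}$, so $m>\exp(\exp(\varepsilon^{-30}))$ implies $m\ge\exp(\eta^{-4})$. The non-negative variable $\mathrm{OPT}-V$ has mean at most $\varepsilon\,\mathrm{OPT}/2$. By Markov's inequality, $V\ge(1-\varepsilon)\,\mathrm{OPT}$ with probability at least $1/2$. ∎
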